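\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F_M}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\one}{\mathbf 1}

\title{One-Dimensional Binary Phase Retrieval: Stability, Box Relaxation and the Sharp Noise Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-dimensional signal generally shares its Fourier magnitude with exponentially many others. Almost every binary signal is known to escape this ambiguity, but the known proofs are arithmetic and need the exact autocorrelation. This paper determines how much noise can be tolerated. For a uniformly random binary signal of length $N$, observed through $M\ge 2N-1$ Fourier magnitudes with Gaussian noise of variance $\sigma^2$, we show that the optimal fraction of wrong bits is $e^{-(1+o(1))\mu}$ as $\mu=M/(16\sigma^2)$ grows, until exact recovery sets in at the sharp threshold $\mu=\log N$. The loss of all phases therefore costs asymptotically a factor of two in signal-to-noise ratio. The proof rests on a global Lipschitz stability estimate whose constant is independent of $N$. We also deduce that the box relaxation tolerates arbitrary noise of constant relative size.
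\end{abstract}

\section{Introduction}

Detectors in diffraction imaging, crystallography and optics record the modulus of a Fourier transform and not its argument. \textit{Phase retrieval} is the task of reconstructing the signal from such data; see \cite{Shechtman} for a survey. Shifts and reflections of a signal never change the data and are called \textit{trivial ambiguities}. In one dimension there are generally exponentially many non-trivial ambiguities as well, obtained by reflecting zeros of the $Z$-transform across the unit circle \cite{BP}. Oversampling does not remove them, so prior information is needed.

A natural prior, which models bar codes and magnetic domains, is that the signal lies in $\{0,1\}^N$. Wong, Lou, Marchesini and Zeng \cite{WLMZ} proved that for exact data this constraint can be relaxed to the box $[0,1]^N$. Building on \cite{YW,Konyagin}, they also showed that oversampled magnitudes determine a random binary signal with probability at least $c/\log N$. The irreducibility theorem of Breuillard and Varj\'u \cite{BV} gives probability tending to one under the Generalized Riemann Hypothesis. Kogler \cite{Kogler} recently removed that hypothesis and proved an exponentially small probability of non-uniqueness.

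These arguments factor polynomials over $\mathbb Z$ or modulo primes. They apply to noisy data only if the autocorrelation can first be restored exactly. The rounding scheme of \cite{WLMZ} does so, in the periodic setting, when each magnitude has error below $1/(8N)$, whereas a typical magnitude has order $\sqrt N$. The authors of \cite{WLMZ} regard the ambiguities as an obstruction to bounding the error in the signal itself, and they leave the theory of noisy oversampled measurements open.

More is known for sparse signals. Jaganathan, Oymak and Hassibi \cite{JOH} recover random signals with $N^{1/2-\epsilon}$ nonzero entries from exact data. Zhang and Zhang \cite{ZZ} prove global Lipschitz stability for nonnegative periodic signals on random supports of size $O(\sqrt N)$. For dense binary signals, the closest work is that of Elser and Eisebitt \cite{EE}. In a periodic model with photon noise, they predicted that the bit error rate decays exponentially in the signal-to-noise ratio (SNR), at a rate independent of $N$. Their calculation assumes that errors come from isolated bit flips, so that none of the exponentially many distant signals fits the data. Related conjectures appear in \cite{Elser}. We prove such a law for oversampled measurements.

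There are three main results. (1) For almost every binary signal, phase retrieval among binary signals is globally Lipschitz stable with an absolute constant (Theorem~\ref{thm:stable}). (2) Least squares over the box has a mean squared error controlled by the relative noise level alone (Theorem~\ref{thm:box} and Corollary~\ref{cor:box}). (3) For Gaussian noise we find the optimal exponent of the bit error rate and the sharp threshold for exact recovery (Theorem~\ref{thm:rate} and Corollary~\ref{cor:threshold}). These results concern global minimizers; we make no claim about the cost of computing them.

Section~\ref{sect:pre} fixes the notation and the measurement model. Sections~\ref{sect:stab}, \ref{sect:box} and \ref{sect:denoise} present the three results in turn, and Section~\ref{sect:concl} lists open questions. The proofs are collected in the Appendix.

\section{Preliminaries}\label{sect:pre}

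\subsection{Notations}
\begin{itemize}
\item A signal $x=(x_0,\dots,x_{N-1})^T\in\mathbb R^N$ is extended by zero to $\mathbb Z$, and $\one\in\mathbb R^N$ is the all-one signal. The autocorrelation is $\Aut(x)_k=\sum_i x_{i+k}x_i$.
\item For a finitely supported sequence $x$ we write $\hat x(j)=(\F x)_j=\sum_kx_k\omega^{jk}$, where $\omega=e^{-2\pi\mathrm i/M}$ and $0\le j<M$.
\item For $f\in\mathbb C^M$ we put $\norm f_{L^p}=(M^{-1}\sum_j|f(j)|^p)^{1/p}$. Thus $\norm{\hat x}_{L^2}=\norm x_2$ if $x$ is supported on $M$ consecutive integers. For matrices, $\norm\cdot$ is the operator norm and $\norm\cdot_F$ is the Frobenius norm.
\item $C$ denotes absolute constants, and $c$ denotes positive constants that may depend on previously fixed parameters. No constant depends on $N$ or $M$, and $N$ is always large in terms of the fixed parameters.
\item Probabilities on $\{0,1\}^N$ and $\{\pm1\}^N$ are uniform. \textit{With high probability} means with probability tending to one as $N\to\infty$, uniformly in $M$. Logarithms are natural.
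\end{itemize}

\subsection{Sampling Scheme and Ambiguities}
Throughout the paper $M\ge2N-1$. The ground truth $x$ is uniformly distributed on $\{0,1\}^N$, and we observe
\[
\tilde b=b+\eta,\qquad b=|\F x|,\quad \eta\in\mathbb R^M .
\]
The discrepancy between the data of two signals is
\[
\Delta(x,y)=\big\lVert|\hat x|-|\hat y|\big\rVert_{L^2}\le\norm{x-y}_2 .
\]
The reconstruction error is
\begin{equation}\label{eq:dist}
d(x,y)=\min_{g}\ \min_{x'\in\{x,\one-x\}}\norm{y\circ g-x'}_2,
\end{equation}
where $g$ runs over the isometries $k\mapsto\pm k+k_0$ of $\mathbb Z$. We call $(g,x')$ an \textit{alignment}. For binary $y$, the number $d(x,y)^2$ counts the wrong bits under the best alignment.

The complement must be allowed in \eqref{eq:dist}. Let $s=2x-\one$ and $D=\F\one$, so that $\hat x=(D+\hat s)/2$. The magnitudes of $x$ and $\one-x$ differ by at most $\min\{|D|,|\hat s|\}$, which gives $\E\,\Delta(x,\one-x)^2=O(\sqrt N)$. The two signals are therefore indistinguishable at any fixed relative precision. They will be distinguished in the regime of exact recovery.

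For $\beta\ge N^{-1/4}$, let $\Omega(\beta)$ be the set of $j$ such that $j/M$ has distance at least $\beta$ from $\frac12\mathbb Z$. Then
\begin{equation}\label{eq:Omega}
|\Omega(\beta)^c|\le5\beta M,\qquad |D(j)|\le 1/(2\beta)\quad\text{for }j\in\Omega(\beta).
\end{equation}

\section{Stability in Binary Phase Retrieval}\label{sect:stab}

The first theorem says that the data of a typical signal are separated from those of every binary competitor, in proportion to its distance.

\begin{thm}\label{thm:stable}
There is an absolute constant $C$ such that, with high probability,
\[
d(x,y)\le C\,\Delta(x,y)\qquad\text{for all }y\in\{0,1\}^N .
\]
\end{thm}

A direct union bound over $y$ cannot prove this, since there are $2^N$ competitors and each matches the data with probability at least $2^{-N}$. We instead read the autocorrelation from its longest lags, which involve only the two ends of the signal. For $s\in\{\pm1\}^N$ and $m\le N/2$, let $s[m]\in\{\pm1\}^{2m}$ consist of the first $m$ and the last $m$ entries of $s$. Call $s,u\in\{\pm1\}^N$ \textit{$\tau$-close} if $\Delta(s,u)\le\tau\sqrt N$.

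\begin{prop}\label{prop:list}
Given $\gamma>0$, there are $\tau,c>0$ and a set $\mathcal G\subset\{\pm1\}^N$ of probability at least $1-e^{-cN}$ such that, for all $m\le N/2$ and $w\in\{\pm1\}^{2m}$,
\[
\#\{u[m]:\ u\in\mathcal G\text{ is $\tau$-close to some $s$ with }s[m]=w\}\le e^{\gamma N}.
\]
\end{prop}

Once an outer part of the signal is known, the next lags are linear in the unknown entries. This linear system has twice as many unknowns as equations. However, each dyadic range of lags contributes a constant SNR for the outermost unknowns, and many ranges together determine almost all of them. Working inward from the ends is classical for exact data \cite{SSL} and is also used in \cite{Kogler}. The propagation of a decoding front from a short seed is in the spirit of spatial coupling \cite{DJM}.

The same linear estimate shows that a competitor with nearly the same magnitudes is, block by block, nearly an affine function of the signal. By a theorem of Friedgut, Kalai and Naor \cite{FKN}, a nearly binary affine function of random bits is close to a constant or to a single signed bit. This leads to a global statement.

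\begin{prop}\label{prop:global}
Given $\delta>0$, there is $\tau>0$ such that, with high probability, every $y\in\{0,1\}^N$ with $\Delta(x,y)\le\tau\sqrt N$ satisfies $d(x,y)^2\le\delta N$.
\end{prop}

It remains to study competitors near $x$. Changing $t$ scattered bits usually gives $2\Delta^2\approx t$, because the magnitudes detect half of the energy of a perturbation. We show that perturbations which are harder to detect are correspondingly fewer.

\begin{prop}\label{prop:local}
Given $\epsilon>0$, there is $\delta>0$ such that the following statements about $y\in\{0,1\}^N$ hold with high probability.
\begin{enumerate}
\item[(1)] If $d(x,y)^2=t\le\delta N$, then $2\Delta(x,y)^2\ge t/20$.
\item[(2)] For all $1\le t\le\delta N$ and $\kappa\ge0$, the number of $y$ with $d(x,y)^2=t$ and $2\Delta(x,y)^2\le\kappa t$ is at most $(N/t)^{(\min\{\kappa,1\}+\epsilon)t}$.
\item[(3)] If $y$ is a trivial ambiguity of $\one-x$, then $\Delta(x,y)^2\ge N^{1/5}$.
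\end{enumerate}
\end{prop}

\section{Box Relaxation with Noisy Measurements}\label{sect:box}

It was shown in \cite{WLMZ} that $y\in[0,1]^N$ and $\Delta(x,y)=0$ force $y$ to be binary, by comparing the sums and the energies of the two signals. A quantitative form of that comparison extends stability to the box.

\begin{thm}\label{thm:box}
There are absolute constants $C,C'$ such that, with high probability, every $y\in[0,1]^N$ satisfies
\[
d(x,y)^2\le C\Big(\Delta(x,y)^2+\sum_ky_k(1-y_k)\Big)\le C'\sqrt N\,\Delta(x,y).
\]
\end{thm}

\begin{cor}\label{cor:box}
With high probability the following hold for every noise vector $\eta$, where $\nu=\norm\eta_2/\norm b_2$.
\begin{enumerate}
\item[(1)] Every minimizer $x^*$ of $\norm{|\F y|-\tilde b}_2^2$ over $y\in[0,1]^N$ satisfies $d(x,x^*)^2\le C\nu N$.
\item[(2)] Every minimizer $x^*$ of $M^{-1}\norm{|\F y|-\tilde b}_2^2+\sum_ky_k(1-y_k)$ over $y\in[0,1]^N$ satisfies $d(x,x^*)^2\le C\nu^2N$.
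\end{enumerate}
\end{cor}

\begin{rem}
Rounding $x^*$ to $\{0,1\}^N$ at most doubles $d$. The program in (1) followed by rounding is the na\"ive scheme of \cite{WLMZ}. When solved globally, it thus recovers $99\%$ of the bits at a relative noise level that does not depend on $N$.
\end{rem}

\section{Denoising}\label{sect:denoise}

We now assume that the entries of $\eta$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $x$. Put
\[
\mu=\frac{M}{16\sigma^2},\qquad x^\sharp\in\operatorname*{argmin}_{y\in\{0,1\}^N}\norm{|\F y|-\tilde b}_2 .
\]
An \textit{estimator} is any measurable function of $\tilde b$ with values in $\{0,1\}^N$.

\begin{thm}\label{thm:rate}
Given $\epsilon\in(0,1)$, there are $\mu_0$ and $N_0$ such that the following hold whenever $\mu\ge\mu_0$, $N\ge N_0$ and $M\ge2N-1$.
\begin{enumerate}
\item[(1)] With probability at least $1-\epsilon$, we have $d(x,x^\sharp)^2\le Ne^{-(1-\epsilon)\mu}$.
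\item[(2)] If $\mu\le(1-\epsilon)\log N$, then for every estimator $z$, with probability at least $1-\epsilon$, we have $d(x,z)^2>Ne^{-(1+\epsilon)\mu}$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:threshold}
Fix $\epsilon\in(0,1)$. If
\[
\sigma^2\le(1-\epsilon)\frac{M}{16\log N},
\]
then $x^\sharp$ equals $x$ up to shift and reflection with high probability. If $\sigma^2\ge(1+\epsilon)M/(16\log N)$, then for every estimator the probability of such recovery tends to zero.
\end{cor}

\begin{rem}
Suppose that $\F x$ itself is observed, with independent $\mathcal N(0,\sigma^2)$ noise in every real and imaginary part. The columns of $\F$ are orthogonal with squared norm $M$, so the optimal bit error rate is $e^{-(2+o(1))\mu}$. By Theorem~\ref{thm:rate}, discarding all phases has the same asymptotic effect as doubling the noise variance, a loss of $3$ dB.
\end{rem}

\begin{rem}
The noise enters the proof of Theorem~\ref{thm:rate}(1) only through the bound $e^{-2\mu\Delta(x,y)^2}$ on the probability that $y$ is at least as likely as $x$. For independent Poisson counts with means $\alpha|\hat x(j)|^2$, the Bhattacharyya inequality gives this bound with $\mu=\alpha M/4$. Part (1) therefore holds for maximum likelihood under photon noise. This is an oversampled counterpart of the exponential decay predicted in \cite{EE}.
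\end{rem}

\section{Conclusions}\label{sect:concl}

We showed that one-dimensional oversampled phase retrieval is well conditioned for almost every binary signal, and we determined its optimal error exponent and its threshold for exact recovery. Several questions remain. Our values of $C$ and $\mu_0$ are very large, and the smallest SNR allowing useful recovery is not identified. We do not know whether the penalty in Corollary~\ref{cor:box}(2) is needed, or whether an efficient algorithm reaches the threshold. Finally, the proof uses the two ends of the signal and does not cover the periodic case $M=N$.

\appendix

\section{Proof of Proposition~\ref{prop:list}}\label{app:list}

We use the following isoperimetric inequality \cite[Proposition 2.1.1]{Talagrand}. If $\mathcal A\subset\{\pm1\}^p$ has probability at least $1/2$, then
\begin{equation}\label{eq:iso}
\PP(\text{the Hamming distance to $\mathcal A$ is at least }k)\le2e^{-k^2/p}.
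\end{equation}

\begin{lem}\label{lem:conc}
Let $F:\{\pm1\}^p\to\mathbb R$ be $K$-Lipschitz for the Euclidean norm. Let $a=\E F$, or let $F\ge0$ and $a=(\E F^2)^{1/2}$. Then $\PP(|F-a|>w)\le C\exp(-w^4/(CK^4p))$ for all $w>0$.
\end{lem}

\begin{proof}
Hamming distance $k$ is Euclidean distance $2\sqrt k$, so \eqref{eq:iso} gives the bound with a median $a_0$ in place of $a$. Integration gives $\E(F-a_0)^2\le CK^2\sqrt p$. Hence $|a-a_0|\le CKp^{1/4}$ for both choices of $a$, and the claim follows after enlarging $C$.
\end{proof}

We also use a simple count. A sign vector within distance $\rho\sqrt n$ of a given $z\in\mathbb R^{2n}$ differs from $\operatorname{sign}z$ in at most $\rho^2n$ places. Writing $\mathrm H$ for the binary entropy in natural units, we get, for $\rho\le1$,
\begin{equation}\label{eq:ball}
\#\{\zeta\in\{\pm1\}^{2n}:\norm{\zeta-z}_2\le\rho\sqrt n\}\le e^{2n\mathrm H(\rho^2/2)}.
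\end{equation}

For $s\in\{\pm1\}^N$, let $s'_k=s_{N-1-k}$ and
\[
r_k(s)=\Aut(s)_{N-1-k}=\sum_{i=0}^ks_is'_{k-i},\qquad 0\le k<N.
\]
Given an integer $\Lambda\ge3$ and $0<\lambda<1/(8\Lambda)$, put
\[
n=\lfloor\lambda N\rfloor,\qquad L=\Lambda n,\qquad \mathcal M=\{L,L+n,L+2n,\dots\}\cap[L,N/2-L].
\]
For $m\in\mathcal M$ and $0\le k<L$ we have $k<m$, and therefore
\[
r_{m+k}(s)=\sum_{l=0}^k\big(s'_{k-l}\,s_{m+l}+s_{k-l}\,s'_{m+l}\big)+\sum_{i=k+1}^{m-1}s_is'_{m+k-i}.
\]
Let $\xi_m(s)=(s_{m+l},s'_{m+l})_{0\le l<L}\in\{\pm1\}^{2L}$, and write $v^{(m)}=(v_{m+k})_{0\le k<L}$ for $v\in\mathbb R^N$. The last identity becomes
\begin{equation}\label{eq:linear}
r(s)^{(m)}=A_s\,\xi_m(s)+p_m(s).
\end{equation}
Here the $L\times2L$ matrix $A_s$ depends only on $s[L]$ and is the same for all $m$, while $p_m(s)$ depends only on $s[m]$. For uniform $s$, the vector $\xi_m(s)$ is uniform and independent of $s[m]$.

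Let $\Pi:\mathbb R^{2L}\to\mathbb R^{2n}$ keep the coordinates with $l<n$. The \textit{block} $\Pi\xi_m(s)$ extends $s[m]$ to $s[m+n]$. We estimate it by the ridge regression matrix
\[
T_s=\Pi A_s^T(A_sA_s^T+nI)^{-1},
\]
which minimizes $J_s(T)=\norm{TA_s-\Pi}_F^2+n\norm T_F^2$. The singular value decomposition of $A_s$ shows that
\begin{equation}\label{eq:T}
\norm{T_s}\le n^{-1/2},\qquad\norm{T_sA_s-\Pi}\le1 .
\end{equation}

\begin{lem}\label{lem:edge}
Given $\epsilon>0$, there is $\Lambda=\Lambda(\epsilon)$ such that, for each $0<\lambda<1/(8\Lambda)$, the set
\[
\mathcal R(\epsilon,\lambda)=\{s:\ \norm{(T_sA_s-\Pi)\xi_m(s)}_2\le\epsilon\sqrt n\text{ for all }m\in\mathcal M\}
\]
has probability at least $1-e^{-cN}$.
\end{lem}

\begin{proof}
Let $W=\sum_{k=n}^{L-n}1/k\ge\log(\Lambda-1)$, and let $w_k=1/(kW)$ for $n\le k\le L-n$. Define a trial matrix $T$ as follows. For $0\le i<n$, its rows corresponding to $s_{m+i}$ and $s'_{m+i}$ are the functionals
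\[
v\mapsto\sum_kw_ks'_kv_{i+k}\qquad\text{and}\qquad v\mapsto\sum_kw_ks_kv_{i+k}.
\]
Consider the first; the second is symmetric. In the columns of $s_{m+l}$ and $s'_{m+l}$, the corresponding row of $TA_s$ has entries
\[
\sum_{k\ge l-i}w_ks'_ks'_{i+k-l}\qquad\text{and}\qquad\sum_{k\ge l-i}w_ks'_ks_{i+k-l}.
\]
The first sum equals $1$ when $l=i$. Each of the other sums consists of distinct, hence orthonormal, monomials in the signs. This row of $TA_s-\Pi$ thus has expected squared norm at most
\[
2\sum_kw_k^2(i+k+1)\le4\sum_kkw_k^2=4/W .
\]
Also $n\sum_kw_k^2\le1/W$. Summing over the $2n$ rows gives $\E J_s(T_s)\le10n/W$. Choose $\Lambda$ so that this is at most $\epsilon^2n/9$.

Each entry of $s[L]$ occurs at most $L$ times in $A_s$. By \eqref{eq:T},
\[
J_s(T_s)^{1/2}\le J_s(T_u)^{1/2}\le J_u(T_u)^{1/2}+\sqrt\Lambda\,\norm{s[L]-u[L]}_2 .
\]
Lemma~\ref{lem:conc} now gives $\norm{T_sA_s-\Pi}_F\le\frac23\epsilon\sqrt n$ with probability at least $1-Ce^{-cn}$. Condition on such a value of $s[L]$. The function $\xi\mapsto\norm{(T_sA_s-\Pi)\xi}_2$ is $1$-Lipschitz and has root mean square at most $\frac23\epsilon\sqrt n$. Apply Lemma~\ref{lem:conc} again and sum over the at most $1/\lambda$ elements of $\mathcal M$.
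\end{proof}

Close magnitudes need not give autocorrelations that are close in $\ell_2$. The next lemma shows that the difference can be specified at little cost.

\begin{lem}\label{lem:quant}
Given $\gamma,\rho>0$, there are $\tau>0$ and $\mathcal E\subset\mathbb R^N$ with $|\mathcal E|\le e^{\gamma N}$ such that any $\tau$-close $s,u$ satisfy $\norm{r(s)-r(u)-E}_2\le\rho N$ for some $E\in\mathcal E$.
\end{lem}

\begin{proof}
Let $Q$ be the even trigonometric polynomial of degree less than $N$ with coefficients $\Aut(s)-\Aut(u)$. On the grid $\phi_j=2\pi j/M$ it equals $|\hat s|^2-|\hat u|^2$. By Cauchy--Schwarz, the mean of $|Q|$ on this grid is at most $2\tau N$.

Put $M'=\min\{M,4N\}$. We claim that the mean of $|Q|$ on the $M'$-point grid is at most $6\tau N$. If $M>4N$, let $V=2K_{2N}-K_N$, where $K_p\ge0$ is the Fej\'er kernel with coefficients $(1-|k|/p)_+$. Then $Q(\phi)=M^{-1}\sum_jQ(\phi_j)V(\phi-\phi_j)$, and $|V|$ has mean at most $3$ on every translate of the $4N$-point grid. This proves the claim.

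Round the $M'$ values of $Q/(\rho N)$ toward zero. The result is an integer vector of dimension at most $4N$ and of $\ell_1$ norm at most $24\tau N/\rho$. For small $\tau$ there are at most $e^{\gamma N}$ such vectors. Multiply by $\rho N$, invert the discrete Fourier transform, and keep the relevant $N$ coefficients to obtain $E$. Since $M'\ge2N-1$, Parseval's identity bounds the error by $\rho N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:list}]
Choose $\epsilon\le1/2$ with $\mathrm H(2\epsilon^2)\le\gamma/3$, and then $\lambda$ so small that $2^{4L}\le e^{\gamma N/3}$. Let $\mathcal G=\mathcal R(\epsilon,\lambda)$. Take $\tau$ and $\mathcal E$ from Lemma~\ref{lem:quant} with parameters $\gamma/3$ and $\epsilon\lambda/2$.

To specify $u[m]$, first specify $E\in\mathcal E$ and $u[L]$. Suppose that $u[m']$ is known, where $m'\in\mathcal M$ and $m'+L\le m$. The vector $r(s)^{(m')}$ is determined by $s[m]=w$. By \eqref{eq:linear}, \eqref{eq:T} and $u\in\mathcal G$, the next block $\Pi\xi_{m'}(u)$ lies within $2\epsilon\sqrt n$ of the known vector
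\[
T_u\big(r(s)^{(m')}-E^{(m')}-p_{m'}(u)\big).
\]
By \eqref{eq:ball}, this block has at most $e^{2n\gamma/3}$ possible values. There are at most $N/(2n)$ such steps, after which at most $2L$ entries of $u[m]$ remain. The total count is at most $|\mathcal E|\,2^{4L}e^{\gamma N/3}\le e^{\gamma N}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:global}}

We need three lemmas. The first shows that the competitors of a typical signal are themselves typical.

\begin{lem}\label{lem:transfer}
Given $c>0$, there is $\tau>0$ with the following property. If $\mathcal B\subset\{\pm1\}^N$ has probability at most $e^{-cN}$, then with high probability $s$ is not $\tau$-close to any element of $\mathcal B$.
\end{lem}

\begin{proof}
Apply Proposition~\ref{prop:list} with $\gamma=c/2$ and $m=\lfloor N/2\rfloor$. Each element of $\mathcal B$ is $\tau$-close to at most $2e^{cN/2}$ elements of $\mathcal G$. The exceptional probability is therefore at most $\PP(\mathcal G^c)+2e^{-cN/2}$.
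\end{proof}

The second lemma uses the Friedgut--Kalai--Naor theorem \cite{FKN} in the following form. If $F:\{\pm1\}^p\to\{\pm1\}$ and $G$ is affine, then $\E(F-f)^2\le C\,\E(F-G)^2$ for some $f\in\{\pm1,\pm\xi_1,\dots,\pm\xi_p\}$. Taking $F=\operatorname{sign}G$ gives
\begin{equation}\label{eq:FKN}
\E(G-f)^2\le C\,\E(|G|-1)^2 .
\end{equation}
For each $2n\times2L$ matrix $B$, fix a signed permutation matrix $P_B$ of size $2n$ that minimizes $\norm{B-P_B\Pi}_F$.

\begin{lem}\label{lem:block}
Given $\theta>0$, there is $\epsilon>0$ such that, for all $\Lambda$ and $R\ge1$, there is $c>0$ with the following property for large $n$ and $L=\Lambda n$. Let $\norm B\le R$ and $q\in\mathbb R^{2n}$. For each $\zeta\in\{\pm1\}^{2n}$, let $\mathcal L(\zeta)\subset\{\pm1\}^{2n}$ have at most $e^{\epsilon n}$ elements. Then, for uniform $\xi\in\{\pm1\}^{2L}$, the probability that some $\zeta$ satisfies
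\begin{equation}\label{eq:bad}
\norm{\zeta-B\xi-q}_2\le\epsilon\sqrt n,\qquad\Pi\xi\in\mathcal L(\zeta),\qquad\norm{\zeta-P_B\Pi\xi}_2>\theta\sqrt n
\end{equation}
is at most $e^{-cn}$.
\end{lem}

\begin{proof}
Let $\epsilon$ be small in terms of $\theta$. By Lemma~\ref{lem:conc}, choose $c\le\epsilon/2$ such that every nonnegative $(R+1)$-Lipschitz function of $\xi$ is within $\epsilon\sqrt n$ of its root mean square, except with probability $e^{-2cn}$. Suppose that \eqref{eq:bad} has probability greater than $e^{-cn}$.

The distance from $B\xi+q$ to $\{\pm1\}^{2n}$ then has root mean square at most $2\epsilon\sqrt n$. Applying \eqref{eq:FKN} to every row, we find functions $f_i$, each a constant sign or a signed coordinate, with
\begin{equation}\label{eq:rows}
\E\norm{B\xi+q-f(\xi)}_2^2\le C\epsilon^2n .
\end{equation}
Let $I$ be the set of coordinates kept by $\Pi$ on which no $f_i$ depends. Let $B_I$ be $B$ with all columns outside $I$ set to zero. By \eqref{eq:rows} and orthogonality, $\norm{B_I}_F^2\le C\epsilon^2n$. Hence $\norm{B_I\xi}_2\le C\epsilon\sqrt n$ except with probability $e^{-2cn}$.

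Fix the coordinates of $\xi$ outside $I$. If the last bound and \eqref{eq:bad} both hold, then $\zeta$ is within $C\epsilon\sqrt n$ of the fixed vector $(B-B_I)\xi+q$. By \eqref{eq:ball}, there are at most $e^{\epsilon n}$ such $\zeta$ when $\epsilon$ is small. The condition $\Pi\xi\in\mathcal L(\zeta)$ then leaves at most $e^{2\epsilon n}$ values for the coordinates in $I$. Thus
\[
e^{-cn}-e^{-2cn}\le e^{2\epsilon n}2^{-|I|},\qquad\text{so}\qquad|I|\le5\epsilon n .
\]

For each coordinate kept by $\Pi$ and not in $I$, select one row of $f$ that depends on it. Complete these rows to a signed permutation matrix $P$. Then $f(\xi)$ and $P\Pi\xi$ differ in at most $|I|$ rows, and \eqref{eq:rows} gives
\[
\norm{B-P\Pi}_F^2+\norm q_2^2=\E\norm{B\xi+q-P\Pi\xi}_2^2\le C\epsilon n .
\]
By minimality the same bound holds for $P_B$. Hence $\norm{B\xi+q-P_B\Pi\xi}_2\le C\sqrt{\epsilon n}$ except with probability $e^{-2cn}$. If $\epsilon+C\sqrt\epsilon\le\theta$, this is incompatible with \eqref{eq:bad}, a contradiction.
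\end{proof}

The third lemma identifies the signed permutations that preserve magnitudes. For sign vectors, put $d_\pm(s,u)=\min_{g,\pm}\norm{u\circ g\pm s}_2$.

\begin{lem}\label{lem:perm}
Given $\alpha>0$, there are $\tau,c>0$ with the following property. Let $P$ be a signed permutation matrix of size $N$ such that $s$ and $Ps$ are $\tau$-close with probability at least $e^{-cN}$. Then $d_\pm(s,Ps)\le\alpha\sqrt N$ for all $s\in\{\pm1\}^N$.
\end{lem}

\begin{proof}
The function $\Delta(s,Ps)$ is $2$-Lipschitz. If $c$ is small in terms of $\tau$, Lemma~\ref{lem:conc} gives $\E\,\Delta(s,Ps)^2\le4\tau^2N$. Let $U=|\hat s(j)|$ and $V=|\widehat{Ps}(j)|$, where $j$ is uniform and independent of $s$. By Khintchine's inequality, $\E(U+V)^6\le CN^3$. Parseval's identity and Cauchy--Schwarz yield
\begin{equation}\label{eq:autP}
\E\norm{\Aut(s)-\Aut(Ps)}_2^2=\E(U^2-V^2)^2\le\E\,|U-V|(U+V)^3\le C\tau N^2 .
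\end{equation}

Write $(Ps)_i=e_is_{\pi(i)}$ with $e_i=\pm1$. Call a pair $i\ne i'$ good if $e_i=e_{i'}$ and $|\pi(i)-\pi(i')|=|i-i'|$, and bad otherwise. For a bad pair, the monomial $s_{\pi(i)}s_{\pi(i')}$ has a nonzero integer coefficient in $\Aut(s)_k-\Aut(Ps)_k$, where $k=|i-i'|$. By orthogonality and \eqref{eq:autP}, there are at most $C\tau N^2$ bad pairs.

Thus at least half of the indices lie in at most $C\tau N$ bad pairs each. For small $\tau$, two of these indices, $i_0$ and $i_1$, form a good pair. Let $g$ be the isometry agreeing with $\pi$ at $i_0$ and $i_1$. An integer is determined by its distances from two distinct integers. Hence $\pi(i)=g(i)$ and $e_i=e_{i_0}$ whenever $i$ forms good pairs with both $i_0$ and $i_1$. This covers all but $C\tau N$ indices, so $\norm{Ps-e_{i_0}\,s\circ g}_2^2\le C\tau N$ for every $s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
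Let $\mathcal B(\alpha,\tau)$ be the set of $s\in\{\pm1\}^N$ that are $\tau$-close to some $u$ with $d_\pm(s,u)>\alpha\sqrt N$. We first show that for every $\alpha>0$ there is $\tau\in(0,\alpha)$ with
\begin{equation}\label{eq:half}
\PP(\mathcal B(\alpha,\tau))\le1/2 .
\end{equation}

\textit{Choice of constants.} Take $\tau_1,c_1$ from Lemma~\ref{lem:perm} for $\alpha/2$, and let $\theta=\min\{\alpha,\tau_1\}/2$. Take $\epsilon$ from Lemma~\ref{lem:block} and $\Lambda=\Lambda(\epsilon/3)$ from Lemma~\ref{lem:edge}. Choose $\lambda$ so small that
\[
2^{4L}\le e^{c_1N/2},\qquad4(4L+1)\le\theta^2N/2 .
\]

Let $A'_s$ be obtained from $A_s$ by replacing all singular values above $R\sqrt n$ by zero. Each off-diagonal entry of $A_s^TA_s$ is a sum of at most $L$ orthonormal monomials, so $\E\norm{A_s^TA_s}_F^2\le6L^3$. For $m\in\mathcal M$ it follows that
\[
\E\norm{(A_s-A_s')\xi_m(s)}_2^2=\E\norm{A_s-A'_s}_F^2\le\frac{6L^3}{R^2n}=\frac{6\Lambda^3n^2}{R^2}.
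\]
By Markov's inequality we can fix $R$ so that, with probability at least $0.9$,
\begin{equation}\label{eq:trunc}
\norm{(A_s-A_s')\xi_m(s)}_2\le\epsilon n/3\qquad\text{for all }m\in\mathcal M .
\end{equation}

Take $c_2$ from Lemma~\ref{lem:block} for these $\Lambda$ and $R$, and put $\gamma=\lambda\min\{\epsilon,c_2\}/8$. Take $\mathcal G$ from Proposition~\ref{prop:list} for this $\gamma$, and $\mathcal E$ from Lemma~\ref{lem:quant} for $\gamma$ and $\rho=\epsilon\lambda/4$. Finally, choose $\tau\le\theta$ small enough for both statements and for Lemma~\ref{lem:transfer}, applied to the complement of $\mathcal G\cap\mathcal R(\epsilon/3,\lambda)$. With high probability, every $u$ that is $\tau$-close to $s$, including $s$ itself, then lies in this intersection.

\textit{One block.} Assume this event and \eqref{eq:trunc}. Let $u$ be $\tau$-close to $s$, let $E\in\mathcal E$ be given by Lemma~\ref{lem:quant}, and let $m\in\mathcal M$. Put
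\[
\xi=\xi_m(s),\quad\zeta=\Pi\xi_m(u),\quad B=T_uA'_s,\quad q=T_u\big(p_m(s)-p_m(u)-E^{(m)}\big).
\]
Then $\norm B\le R$. By \eqref{eq:linear},
\[
\zeta-B\xi-q=(\Pi-T_uA_u)\xi_m(u)-T_u\big(r(s)-r(u)-E\big)^{(m)}+T_u(A_s-A'_s)\xi ,
\]
and each of the three terms has norm at most $\epsilon\sqrt n/3$.

For $\zeta'\in\{\pm1\}^{2n}$, let $\mathcal L(\zeta')$ consist of the blocks $\Pi\xi_m(\tilde s)$ of all $\tilde s\in\mathcal G$ that are $\tau$-close to some $\tilde u$ with $\tilde u[m]=u[m]$ and $\Pi\xi_m(\tilde u)=\zeta'$. Proposition~\ref{prop:list} at depth $m+n$ gives $|\mathcal L(\zeta')|\le e^{\gamma N}\le e^{\epsilon n}$. Clearly $\Pi\xi\in\mathcal L(\zeta)$.

The triple $(B,q,\mathcal L)$ is determined by $s[m]$, $u[m]$ and $E$. Conditionally on $s[m]$ alone, $\xi$ is uniform. Moreover, by Proposition~\ref{prop:list}, the pair $(u[m],E)$ lies in a set of size at most $e^{2\gamma N}$ that depends only on $s[m]$. Apply Lemma~\ref{lem:block} to every element of this set and every $m$. Outside a further event of probability at most $\lambda^{-1}e^{2\gamma N-c_2n}=o(1)$, we obtain
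\begin{equation}\label{eq:blocks}
\norm{\Pi\xi_m(u)-P_B\Pi\xi_m(s)}_2\le\theta\sqrt n
\end{equation}
for all $m\in\mathcal M$ and all $u$ that are $\tau$-close to $s$.

\textit{All blocks.} Let $P$ be the signed permutation of $\mathbb R^N$ that acts as $P_B$ on each block and as the identity on the at most $4L+1$ remaining coordinates. By \eqref{eq:blocks}, $\norm{u-Ps}_2\le\theta\sqrt N$. In particular $s$ and $Ps$ are $\tau_1$-close.

The matrix $B$ depends only on $s[L]$ and $u[L]$, so $P$ belongs to a fixed family of at most $2^{4L}\le e^{c_1N/2}$ matrices. Each member $P'$ that violates the conclusion of Lemma~\ref{lem:perm} makes $s$ and $P's$ $\tau_1$-close with probability less than $e^{-c_1N}$. Outside an event of probability $e^{-c_1N/2}$, we conclude that
\[
d_\pm(s,u)\le d_\pm(s,Ps)+\theta\sqrt N\le\alpha\sqrt N .
\]
The exceptional events have total probability $0.1+o(1)$ at most, which proves \eqref{eq:half}.

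\textit{High probability.} Every sign vector within Euclidean distance $\tau\sqrt N/2$ of $\mathcal B(2\alpha,\tau/2)$ belongs to $\mathcal B(\alpha,\tau)$. By \eqref{eq:half} and \eqref{eq:iso}, the set $\mathcal B(2\alpha,\tau/2)$ has exponentially small probability.

\textit{Passage to $\{0,1\}^N$.} Take $\alpha=\sqrt\delta/2$, $s=2x-\one$, $u=2y-\one$ and $\Omega=\Omega(N^{-1/4})$. Suppose $\Delta(x,y)\le\tau'\sqrt N$, where $\tau'$ is a small constant. Since $\E|\hat s(j)|^2=N$, with high probability $\norm{\hat s1_{\Omega^c}}_{L^2}\le\tau'\sqrt N$. By \eqref{eq:Omega},
\[
\norm{(|\hat s|-|\hat u|)1_\Omega}_{L^2}\le2\Delta(x,y)+N^{1/4}\le3\tau'\sqrt N .
\]
Hence $\norm{\hat u1_\Omega}_{L^2}\ge(1-4\tau')\sqrt N$, and so $\norm{\hat u1_{\Omega^c}}_{L^2}^2\le8\tau'N$. Therefore $\Delta(s,u)\le C\sqrt{\tau'N}\le\tau\sqrt N/2$ for small $\tau'$. Comparing entries shows that $d(x,y)\le d_\pm(s,u)$, and the latter is at most $\sqrt{\delta N}$ when $s\notin\mathcal B(2\alpha,\tau/2)$.
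\end{proof}

\section{Proof of Proposition~\ref{prop:local} and Theorem~\ref{thm:stable}}

We first treat a single perturbation whose spectrum is spread out.

\begin{lem}\label{lem:half}
Given $\epsilon>0$, there are $\rho,c>0$ with the following property. Let $f\in\mathbb C^M$ be a fixed vector that vanishes outside $\Omega(N^{-1/4})$. Suppose that $\norm f_{L^2}^2\le t$ and $\norm f_\infty^2\le Kt\le\rho N$. Then, with probability at least $1-Ce^{-cN/K^2}$,
\[
2\big\lVert|\hat x+f|-|\hat x|\big\rVert_{L^2}^2\ge\norm f_{L^2}^2-\epsilon t .
\]
\end{lem}

\begin{proof}
It suffices to obtain the error $C\epsilon t$ for small $\epsilon$. Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, equal to $0$ on $[0,\epsilon]$ and to $1$ on $[2\epsilon,\infty)$. The function $\psi(z)=\chi(|z|)(\operatorname{Re}z/|z|)^2$ is bounded and Lipschitz on $\mathbb C$. For $f(j)\ne0$, put $Z_j=N^{-1/2}\hat s(j)\overline{f(j)}/|f(j)|$, where $s=2x-\one$.

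At these frequencies $\hat x(j)=\hat s(j)/2+O(N^{1/4})$ by \eqref{eq:Omega}. For $\rho$ small in terms of $\epsilon$, we have
\[
\big(|\hat x(j)+f(j)|-|\hat x(j)|\big)^2\ge|f(j)|^2(\psi(Z_j)-\epsilon).
\]
This is trivial if $|Z_j|\le\epsilon$, and otherwise follows from the first-order expansion of the modulus. It remains to bound $\Phi(s)=M^{-1}\sum_j|f(j)|^2\psi(Z_j)$ from below.

We have $\E|Z_j|^2=1$ and $|\E Z_j^2|=N^{-1}|\sum_{k<N}\omega^{2jk}|\le N^{-3/4}$. By Lindeberg's theorem, $Z_j$ tends to a standard complex Gaussian, uniformly in $j$ and $f$. Hence $\E\Phi\ge(\frac12-C\epsilon)\norm f_{L^2}^2$. By Cauchy--Schwarz and Parseval's identity, $\Phi$ has Lipschitz constant at most
\[
\operatorname{Lip}(\psi)N^{-1/2}\norm f_\infty\norm f_{L^2}\le\operatorname{Lip}(\psi)\,t\sqrt{K/N}.
\]
Lemma~\ref{lem:conc} with $w=\epsilon t$ completes the proof.
\end{proof}

Call $x$ \textit{balanced} if, in every initial or final segment of length at least $\log^2N$, at least a third of the entries are zeros and at least a third are ones. By Hoeffding's inequality, $x$ is balanced with high probability. An isometry $g$ moves the index range of $y$ to an interval $g^{-1}([0,N))=[k_g,k_g+N)$, and $y\circ g$ vanishes outside it. Suppose $x$ is balanced, and $y\circ g$ and $x'$ differ at $t'<N/3$ positions of $[0,N)$. Then
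\begin{equation}\label{eq:shift}
|k_g|\le3t'+\log^2N .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
We may assume that $\epsilon$ is small and prove (2) with $C\epsilon$ in place of $\epsilon$. Let $\delta$ be small in terms of $\epsilon$, and let $x$ be balanced. For $y$ with $d(x,y)^2=t\le\delta N$, choose an optimal alignment and put $h=y\circ g-x'$. By \eqref{eq:shift}, $h$ belongs to the set $\mathcal H_t$ of $\{0,\pm1\}$-valued sequences that are supported in $[-N/4,5N/4)$ and have $t$ nonzero entries. This window has fewer than $\min\{M,2N\}$ points, so Parseval's identity applies on it.

For $t\ge1$ write $\ell=\log(N/t)$. The signal $y$ is determined by the alignment and the support of $h$. The number of $y$ with $d(x,y)^2=t$ is therefore at most
\begin{equation}\label{eq:total}
C(t+\log^2N)\binom{2N}{t}\le e^{(1+\epsilon)t\ell}.
\end{equation}

\textit{The complement.} Let $\beta=N^{-1/4}$. Put $f(j)=-D(j)$ for $\beta\le j/M\le2\beta$, and $f(j)=0$ elsewhere. Here $|D(j)|=|\sin(\pi Nj/M)/\sin(\pi j/M)|$. Summing a geometric series shows that $\sin^2(\pi Nj/M)$ has mean $\frac12+O(1/(\beta N))$ on this range. Thus $1/(100\beta)\le\norm f_{L^2}^2\le1/\beta$. Lemma~\ref{lem:half}, with both $t$ and $K$ there equal to $1/\beta$, gives with high probability
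\begin{equation}\label{eq:compl}
\Delta(x,\one-x)\ge N^{1/8}/20 .
\end{equation}
This proves (3).

\textit{The range $1\le t\le N^{1/5}$.} If $x'=\one-x$, then \eqref{eq:compl} gives $\Delta(x,y)\ge N^{1/8}/20-\sqrt t\ge\sqrt t$. If $x'=x$, let $f=\hat h1_{\Omega(N^{-1/4})}$. Since $\norm{\hat h}_\infty\le t$, we have $\norm f_{L^2}^2\ge t-5N^{-1/4}t^2\ge(1-\epsilon)t$. Apply Lemma~\ref{lem:half} with $K=t$. Its failure probability is at most $Ce^{-cN^{3/5}}$, which allows a union bound over all such $t$ and all $h\in\mathcal H_t$. In both cases $2\Delta(x,y)^2\ge(1-2\epsilon)t$. Together with \eqref{eq:total}, this proves (1) and (2) in this range.

From now on let $N^{1/5}<t\le\delta N$.

\textit{Partition of $\mathcal H_t$.} We use Maurey's empirical method, as in the study of Fourier measurements in \cite{RV}. Let $m=\lceil t/\ell^2\rceil$. Given $h\in\mathcal H_t$, sample $k_1,\dots,k_m$ independently and uniformly from its support. Put $h^\circ=(t/m)\sum_ih_{k_i}\mathbf e_{k_i}$, where the $\mathbf e_k$ are the coordinate vectors. Then $\E h^\circ=h$, and at each frequency
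\[
\E|\widehat{h^\circ}(j)-\hat h(j)|^4\le Ct^4/m^2\le C\ell^4t^2 .
\]
Fix for each $h$ an outcome with $\norm{\widehat{h^\circ}-\hat h}_{L^4}\le C\ell\sqrt t$, and partition $\mathcal H_t$ according to $h^\circ$. There are at most $\binom{4N+m}{m}\le e^{Ct/\ell}$ classes, and they do not depend on $x$.

In the convex hull of each class, let $v$ be the point of least Euclidean norm. Then $\norm v_\infty\le1$ and $\norm v_2^2\le t$. For $h$ in this class, define $\theta$ by $\ip{h,v}=\theta t$. Minimality gives $\ip{h-v,v}\ge0$. Thus $0\le\theta\le1$ and
\begin{equation}\label{eq:center}
\norm v_2^2\le\theta t,\qquad\norm{h-v}_2^2\le(1-\theta)t,\qquad\norm{\hat h-\hat v}_{L^4}\le C\ell\sqrt t .
\end{equation}

\textit{The discrepancy in terms of $\theta$.} Let $K=(N/t)^{1/3}$ and
\[
\Omega_h=\{j\in\Omega(N^{-1/12}):|\hat h(j)|^2\le Kt\},\qquad f=\hat h1_{\Omega_h}.
\]
By \eqref{eq:Omega} and Markov's inequality, $|\Omega_h^c|/M\le6(t/N)^{1/12}$. Split the Fourier expression for $\ip{h,h-v}$ into the parts on $\Omega_h$ and $\Omega_h^c$. H\"older's inequality and \eqref{eq:center} give
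\[
(1-\theta)t\le\norm f_{L^2}\sqrt{(1-\theta)t}+Ct\ell\,(t/N)^{1/48}\le\tfrac12\norm f_{L^2}^2+\tfrac12(1-\theta)t+\epsilon t .
\]
Hence $\norm f_{L^2}^2\ge(1-\theta-2\epsilon)t$.

Since $Kt\le\delta^{2/3}N$, Lemma~\ref{lem:half} applies to $f$ and $-f$. It fails with probability at most $C\exp(-ct(N/t)^{1/3})$, while $|\mathcal H_t|\le(4eN/t)^t$. With high probability its conclusion therefore holds for all $t$ and $h$ at once. If $x'=x$, then $|\hat y|=|\hat x+f|$ on $\Omega_h$. If $x'=\one-x$, then $|\hat y|=|\hat x-f-D|$ on $\Omega_h$, where $|D|\le N^{1/12}=o(\sqrt t)$. In both cases
\begin{equation}\label{eq:theta}
2\Delta(x,y)^2\ge(1-\theta-4\epsilon)t .
\end{equation}

\textit{Proof of (1).} Let $h'$ and $v'$ be the restrictions of $h$ and $v$ to $[0,N)$, and let $t'=\norm{h'}_2^2$. By \eqref{eq:shift}, $t\le t'+|k_g|\le4t'+\log^2N$, so $t'\ge t/5$. Since $\sum_kv_k^4\le t$, Hoeffding's inequality shows that
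\[
\sum_{k:\ \pm s_kv'_k>0}(v'_k)^2\le\tfrac12\norm{v'}_2^2+\epsilon t
\]
for both signs, except with probability $2e^{-2\epsilon^2t}$. With high probability this holds for all classes and all $t$. Because $y$ is binary, the nonzero entries $h'_k$ all equal $-s_k$ if $x'=x$, and all equal $s_k$ if $x'=\one-x$. Consequently
\[
\ip{h',v'}\le\sqrt{t'}\,\big(\tfrac12\norm{v'}_2^2+\epsilon t\big)^{1/2}\le\tfrac14t'+\tfrac12\norm{v'}_2^2+\epsilon t .
\]
By \eqref{eq:center}, $(1-\theta)t\ge\norm{h'-v'}_2^2\ge t'/2-2\epsilon t\ge(\frac1{10}-2\epsilon)t$. Now (1) follows from \eqref{eq:theta}.

\textit{Proof of (2).} By \eqref{eq:total} we may assume $\kappa\le1$. The set $S_v=\{k:|v_k|>\epsilon\}$ has at most $t/\epsilon^2$ elements. Suppose it contains $t_1$ points of the support of $h$. Then
\[
(\theta-\epsilon)t\le\sqrt{t_1}\,\norm v_2\le\tfrac12(t_1+\theta t),\qquad\text{so}\qquad t_1\ge(\theta-2\epsilon)t .
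\]
If $2\Delta(x,y)^2\le\kappa t$, then \eqref{eq:theta} gives $1-\theta\le\kappa+4\epsilon$. So at most $(\kappa+6\epsilon)t$ support points lie outside $S_v$. We specify $y$ by the alignment, the class, the support inside $S_v$ and the support outside $S_v$. The number of possibilities is at most
\[
CN\cdot e^{Ct/\ell}\cdot2^{t/\epsilon^2}\sum_{i\le(\kappa+6\epsilon)t}\binom{2N}{i}\le e^{(\kappa+7\epsilon)t\ell},
\]
because $\ell\ge\log(1/\delta)$ is large in terms of $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Take $\delta$ from Proposition~\ref{prop:local} with $\epsilon=1$, and $\tau$ from Proposition~\ref{prop:global}. If $d(x,y)^2\le\delta N$, then $d(x,y)^2\le40\Delta(x,y)^2$. Otherwise $\Delta(x,y)>\tau\sqrt N\ge\tau\,d(x,y)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:box} and Corollary~\ref{cor:box}}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
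Write $\Delta=\Delta(x,y)\le\sqrt N$, and let $y^\circ$ be a binary signal nearest to $y$. Then $\norm{y-y^\circ}_2^2\le\sum_ky_k(1-y_k)$. By Theorem~\ref{thm:stable},
\[
d(x,y)\le\norm{y-y^\circ}_2+C\big(\Delta+\norm{y-y^\circ}_2\big),
\]
which gives the first inequality.

For the second, let $Q=|\hat y|^2-|\hat x|^2$. Then $\norm Q_{L^1}\le2\sqrt N\Delta$, and this bounds each of the $2N-1$ entries of $\Aut(y)-\Aut(x)$. The entry at zero is $\norm y_2^2-\norm x_2^2$, and the sum of all entries is $(\sum_k y_k)^2-(\sum_k x_k)^2$. For balanced $x$ we have $\sum_kx_k\ge N/3$, so $|\sum_ky_k-\sum_kx_k|\le12\sqrt N\Delta$. Since $\sum_kx_k=\norm x_2^2$, we obtain $\sum_ky_k(1-y_k)\le14\sqrt N\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:box}]
We have $\norm\eta_2^2=\nu^2M\norm x_2^2\le\nu^2MN$. Compare the objective at $x^*$ with its value at $x$. In both cases this gives $\Delta(x,x^*)\le2\nu\sqrt N$. In case (2) it also gives $\sum_kx^*_k(1-x^*_k)\le\nu^2N$. Now apply Theorem~\ref{thm:box}.
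\end{proof}

\section{Proof of Theorem~\ref{thm:rate} and Corollary~\ref{cor:threshold}}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(1)]
Put $\epsilon'=\epsilon/80$. Take $\delta$ from Proposition~\ref{prop:local} for $\epsilon'$, and $\tau$ from Proposition~\ref{prop:global}. Fix $x$ satisfying both conclusions. For each $y$, the Gaussian tail bound gives
\begin{equation}\label{eq:pair}
\PP\big(\norm{|\F y|-\tilde b}_2\le\norm{|\F x|-\tilde b}_2\big)\le e^{-M\Delta(x,y)^2/(8\sigma^2)}=e^{-2\mu\Delta(x,y)^2}.
\end{equation}
We sum this over all $y$ with $t=d(x,y)^2>Ne^{-(1-\epsilon)\mu}$. Those with $t>\delta N$ contribute at most $2^Ne^{-2\mu\tau^2N}=o(1)$, provided $\mu_0\ge\tau^{-2}$.

For each remaining $t$ we have $\log(N/t)\le(1-\epsilon)\mu$. Group the signals by the largest
\[
\kappa\in\{\tfrac1{20},\tfrac1{20}+\epsilon',\tfrac1{20}+2\epsilon',\dots\}\cap[0,1]
\]
such that $\kappa t\le2\Delta(x,y)^2$. It exists by Proposition~\ref{prop:local}(1). By Proposition~\ref{prop:local}(2), a group has at most $(N/t)^{(\kappa+2\epsilon')t}$ members. Its contribution is thus at most
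\[
\exp\big((\kappa+2\epsilon')(1-\epsilon)\mu t-\kappa\mu t\big)\le e^{-\epsilon\mu t/40}.
\]
The sum over all groups and all $t\ge1$ is at most $\epsilon/2$ when $\mu_0$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(2)]
Let $x^k$ be $x$ with bit $k$ flipped. Let $S(x,\tilde b)$ be the set of $k$ such that $x^k$ has likelihood at least that of $x$. Put
\[
n_0=Ne^{-(1+\epsilon/2)\mu}\ge N^{\epsilon/2},\qquad r=Ne^{-(1+\epsilon)\mu}\le N/100 .
\]

\textit{With high probability $|S(x,\tilde b)|\ge n_0$.} Let $v_k=|\F x^k|-|\F x|$, and write $\hat x(j)=|\hat x(j)|e^{\mathrm i\phi_j}$. Then
\[
v_k(j)=-s_k\operatorname{Re}(e^{-\mathrm i\phi_j}\omega^{jk})+O\big(\min\{1,|\hat x(j)|^{-1}\}\big).
\]
By the Erd\H os--Littlewood--Offord inequality \cite{Erdos}, a random signed sum of $p$ real numbers of modulus at least $1$ lies in a given unit interval with probability $O(p^{-1/2})$. At least half of the numbers $\omega^{jk}$ have real part of modulus at least $1/\sqrt2$, or at least half have such an imaginary part. Hence $\PP(|\hat x(j)|\le a)\le Ca/\sqrt N$ for $a\ge1$, and so $\E\min\{1,|\hat x(j)|^{-2}\}\le C/\sqrt N$. By Markov's inequality, with high probability the error term above has $L^2$ norm $O(N^{-1/5})$. For such $x$ and all $k,l$,
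\[
M^{-1}\ip{v_k,v_l}=\tfrac12s_ks_l\big(1_{k=l}+\operatorname{Re}a_{k+l}\big)+O(N^{-1/5}),\qquad a_m=M^{-1}\sum_je^{-2\mathrm i\phi_j}\omega^{jm}.
\]
Bessel's inequality gives $\sum_{m=0}^{2N-2}|a_m|^2\le1$. Call $m$ exceptional if $|a_m|>\log^{-2}N$. There are at most $\log^4N$ exceptional values. Discard all $k$ for which $2k$ is exceptional.

Condition on $x$. For the remaining $k$, we have $\norm{v_k}_2^2=(\frac12+o(1))M$, and $G_k=\ip{\eta,v_k}/(\sigma\norm{v_k}_2)$ is standard normal. Moreover, $k\in S(x,\tilde b)$ exactly when $G_k\ge\norm{v_k}_2/(2\sigma)=\sqrt{(2+o(1))\mu}$. Let $w=\sqrt{(2+\epsilon/2)\mu}$ and $p=\PP(G_k\ge w)$. Then $p\asymp e^{-w^2/2}/w$, so $Np\ge3n_0$ for large $\mu_0$.

If $k\ne l$ and $k+l$ is not exceptional, the correlation $\varrho$ of $G_k$ and $G_l$ is $O(\log^{-2}N)$. The normal comparison lemma \cite[Theorem 4.2.1]{LLR} gives
\[
|\PP(G_k\ge w,\ G_l\ge w)-p^2|\le C|\varrho|e^{-w^2/(1+|\varrho|)}=o(p^2),
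\]
since $w^2=O(\log N)$. The number of remaining $k$ with $G_k\ge w$ thus has mean $(1-o(1))Np$ and variance at most $o(N^2p^2)+Np(1+\log^4N)=o(N^2p^2)$. Chebyshev's inequality proves the claim.

\textit{The alignment is unique.} Let $\mathcal T$ be the set of balanced $x$ such that $|\ip{s,s\circ g}|\le N/2$ for all $g\ne\mathrm{id}$. For a shift, this inner product is a sum of at most $N$ independent signs. For a reflection, it is twice such a sum plus at most $1$. Only $O(N)$ isometries give a nonzero value, so $x\in\mathcal T$ with high probability.

Let $x\in\mathcal T$ and $z\in\{0,1\}^N$. We claim that at most one alignment satisfies $\norm{z\circ g-x'}_2^2\le r+2$. For such an alignment, \eqref{eq:shift} gives
\[
\norm{(2z-\one)\circ g-(2x'-\one)}_2^2\le4(r+2)+2|k_g|\le N/8 .
\]
Two different such alignments would give $\norm{s-e\,s\circ g'}_2^2\le N/2$ for a sign $e$ and an isometry $g'$ with $(e,g')\ne(1,\mathrm{id})$. For $x\in\mathcal T$ this squared norm is at least $N$, which proves the claim.

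\textit{Switching.} Fix $\tilde b$, and hence the estimate $z$. Let $\pi$ be the posterior distribution of the signal, and let
\[
\mathcal A=\{x\in\mathcal T:\ d(x,z)^2\le r,\ |S(x,\tilde b)|\ge n_0\}.
\]
Consider the pairs $(x,k)$ with $x\in\mathcal A$ and $k\in S(x,\tilde b)$ such that bit $k$ is correct under the optimal alignment of $z$ to $x$. Each $x\in\mathcal A$ lies in at least $n_0-r$ pairs, and $\pi(x^k)\ge\pi(x)$ for each pair.

If two pairs give the same signal $x^k$, their first components differ in at most two bits. By the claim, they have the same optimal alignment. Under this alignment, the flipped position is one of the at most $r+1$ wrong bits of $x^k$. Thus every signal arises from at most $r+1$ pairs, and
\[
(n_0-r)\,\pi(\mathcal A)\le\sum_{(x,k)}\pi(x^k)\le r+1 .
\]
Averaging over $\tilde b$, we obtain
\[
\PP\big(d(x,z)^2\le r\big)\le\frac{r+1}{n_0-r}+o(1)\le2e^{-\epsilon\mu/2}+o(1),
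\]
which is at most $\epsilon$ for large $\mu_0$ and $N_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
In the first case $\mu\ge(\log N)/(1-\epsilon)$. For every $\epsilon'<\epsilon$ we have $Ne^{-(1-\epsilon')\mu}<1$. Theorem~\ref{thm:rate}(1) with arbitrarily small $\epsilon'$ shows that $d(x,x^\sharp)=0$ with high probability. The signal $\one-x$ has at most $2N$ trivial ambiguities in $\{0,1\}^N$. By Proposition~\ref{prop:local}(3) and \eqref{eq:pair}, the probability that $x^\sharp$ is one of them tends to zero.

In the second case $\mu\le(\log N)/(1+\epsilon)$. An observer can always add independent noise, so it suffices to treat equality. Theorem~\ref{thm:rate}(2) with arbitrarily small $\epsilon'$, applied conditionally on any added noise, shows that $\PP(d(x,z)=0)\to0$ for every estimator $z$.
\end{proof}

\end{document}
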